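# Local AdaAlter Revisited: A Short Convergence Proof for Arbitrary Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local AdaAlter is a variant of AdaGrad in which the workers communicate once every $H$ iterations. Xie, Koyejo, Gupta and Lin proved that it converges on smooth non-convex problems when the learning rate is at most $1/L$. We give a shorter, self-contained proof, based on the mean value theorem and one completed square. The proof recovers their explicit bound with smaller constants, and it holds for every positive learning rate and initial denominator.

## 1 Introduction

Distributed stochastic gradient descent (SGD) pays for communication at every iteration. Local SGD [10, 14] lowers this cost by letting each worker take $H$ steps before the models are averaged. AdaGrad [5, 9] addresses a different cost, that of tuning, by scaling each coordinate according to its past gradients.

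Xie et al. [13] combined the two techniques in Local AdaAlter and proved an $\mathcal O(\log T/\sqrt T)$ rate. Their proof applies the quadratic upper bound for smooth functions to the whole stochastic step, and decomposes the result coordinate by coordinate into seven labelled terms. A second-order term must then be cancelled against a negative first-order term. This cancellation uses both of their parameter restrictions, $\eta\le 1/L$ and $b_0\ge1$.

In this paper, we avoid the decomposition and the cancellation. We evaluate the mean step exactly, as an inner product of two gradient vectors. Both vectors are close to the true gradient for one reason: the workers have moved little during the last $H$ iterations.

Our contributions are the following:

- We prove the main theorem of [13], including its explicit form, from a deterministic inequality whose proof takes three lines. No earlier convergence result or summation lemma is invoked.
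- The same proof removes the conditions $\eta\le1/L$ and $b_0\ge1$, and replaces the coefficient $4$ of the $H^2$ term by $1/b_0$.

## 2 Related work

The closest work is [13], which contains the only earlier proof of this theorem that we know. That proof has the same structure as the non-convex local SGD analysis of Yu et al. [14]. Later analyses concern other algorithms or settings: local AMSGrad [1], shared preconditioners on convex problems [3], local Adam with clipping [2], and AdaFed [11], which needs no knowledge of $L$ but uses a scalar learning rate and shrinking local steps. Défossez et al. [4] give a short proof for AdaGrad on a single worker.

Several of our ingredients come from this literature. The averaged iterate, the variance estimate and the drift estimate are standard for local SGD [10, 14]. The logarithmic bound on the sum of squared steps is standard for AdaGrad [4, 8, 12, 15]. The comparison of lazy and current denominators is from [13]. Writing a difference of function values exactly as an inner product is the idea behind discrete gradient methods [6, 7], which are implicit schemes that decrease the objective for any step size. What we add is the use of this identity, through Lemma 1, to analyze an explicit local method.

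## 3 Problem formulation

There are $n$ workers, and the goal is to minimize $F=\frac1n\sum_{i\in[n]}F_i$ over $\mathbb R^d$, where $F_i(x)=\mathbb E_{z\sim\mathcal D_i}f(x;z)$. The distributions $\mathcal D_i$ may differ arbitrarily. In iteration $t$, worker $i$ draws $z_{i,t}\sim\mathcal D_i$, independently of all other samples, and computes $G_{i,t}=\nabla f(x_{i,t-1};z_{i,t})$. This gradient is unbiased: $\mathbb E_tG_{i,t}=\nabla F_i(x_{i,t-1})$.

**Table 1: Notations**

| Notation | Description |
|---|---|
| $T$, $H$ | Number of iterations, synchronization period |
| $t'$ | $\operatorname{mod}(t-1,H)+1$, so that $t-t'$ is the last synchronization time before $t$ |
| $x_{i,t}$, $\bar x_t$ | Model of worker $i$, and the average $\frac1n\sum_ix_{i,t}$ |
| $\mathbb E_t$ | Expectation given the samples of iterations $1,\dots,t-1$ |
| $\circ$, $(\cdot)_j$ | Coordinate-wise product, $j$th coordinate |
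| $B_t^2$ | $b_0^2\mathbf 1+\frac1n\sum_i\sum_{s=1}^tG_{i,s}\circ G_{i,s}$ |
| $\lVert w\rVert$, $\lVert w\rVert_P^2$ | Euclidean norm, and $w^\top Pw$ |

## 4 Methodology

We recall the algorithm and then explain how we analyze it.

### 4.1 Local AdaAlter

**Algorithm 1** (Local AdaAlter [13]). Start from $x_{i,0}=x_0$ and $B^2_{i,0}=b_0^2\mathbf 1$. For $t=1,\dots,T$:

1. Each worker $i$ computes, coordinate-wise,
$$x_{i,t}=x_{i,t-1}-\eta\frac{G_{i,t}}{\sqrt{B^2_{i,t-t'}+t'\epsilon^2\mathbf 1}},\qquad B^2_{i,t}=B^2_{i,t-1}+G_{i,t}\circ G_{i,t}.$$
2. If $H$ divides $t$, then $x_{i,t}$ and $B^2_{i,t}$ are replaced by their averages over the workers.

**A shared preconditioner.** At a synchronization time, every local accumulator equals the global one of Table 1. Hence worker $i$ subtracts the step $u_{i,t}=P_tG_{i,t}$, where
$$P_t=\eta\operatorname{diag}(v_t)^{-1/2},\qquad v_t=B^2_{t-t'}+t'\epsilon^2\mathbf 1 .$$
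The matrix $P_t$ is common to all workers and is determined before iteration $t$. Synchronization preserves the average model, so for every $t$,
$$\bar x_t=\bar x_{t-1}-\frac1n\sum_iu_{i,t}.\tag{1}$$

### 4.2 The mean step

Given the past, the expected value of $\bar x_t$ is $y=\bar x_{t-1}-P_tm$, where $m$ averages the exact local gradients. The mean value theorem gives
$$F(\bar x_{t-1})-F(y)=a^\top P_tm,$$
where $a$ is the gradient of $F$ at a point between $\bar x_{t-1}$ and $y$.

The vectors $a$ and $m$ play symmetric roles as approximations of $\nabla F(\bar x_{t-1})$. The error in $a$ is controlled by the current step, and the error in $m$ by the preceding $H-1$ steps. Curvature therefore costs only one more local step, and nothing has to be cancelled.

## 5 Theoretical analysis

We work under the two assumptions of [13].

**Assumption 1** (Smoothness). Each $F_i$ is $L$-smooth: $\|\nabla F_i(x)-\nabla F_i(y)\|\le L\|x-y\|$ for all $x,y$.

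Then $F$ is also $L$-smooth, and integrating its gradient along a segment gives
$$F(w)\le F(y)+\langle\nabla F(y),w-y\rangle+\tfrac L2\|w-y\|^2.\tag{2}$$
The smoothness assumption in [13] displays only this one-sided inequality, but the proof there uses Lipschitz gradients, in bounding its fifth term. Appendix B shows that the one-sided inequality alone would not suffice.

**Assumption 2** (Bounded gradients). $\|G_{i,t}\|_\infty\le\rho$ for all $i$ and $t$.

**Theorem 1** (Convergence of Local AdaAlter). *Let $\eta,\epsilon,b_0>0$ be arbitrary, and put $p=\min(\epsilon/\rho,1)$ and $M=\sqrt{b_0^2+T\epsilon^2/p^2}$. Under Assumptions 1 and 2, Algorithm 1 satisfies, for every $T\ge1$,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\bar x_{t-1})\|^2\le\frac{2M\,\mathbb E[F(x_0)-F(\bar x_T)]}{\eta T}+\left[\frac{\eta^2L^2H^2}{b_0}+\frac{\eta L}{n}\right]\frac{dM}{p^2T}\log\left(1+\frac{T\rho^2}{b_0^2}\right).\tag{3}$$
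*In particular, if $F$ is bounded below, the right-hand side is at most*
$$\mathcal O\left(\frac1{\eta\sqrt T}\right)+\mathcal O\left(\frac{\eta^2H^2\log T}{\sqrt T}\right)+\mathcal O\left(\frac{\eta\log T}{n\sqrt T}\right).$$

Appendix A contains the complete proof.

The explicit bound in [13] is (3) with $4$ in place of $1/b_0$ in the bracket, and with $\log(b_0^2+T\rho^2)$ as the logarithm. For $b_0\ge1$ these replacements can only enlarge the bound, so Theorem 1 contains that result. The lower bound on $F$ is needed only for the $\mathcal O$ form, and it is implicit at the same point in [13].

## 6 Discussion

Table 2 shows which parts of the earlier argument are no longer needed. The first three rows reflect the change of method: rewriting the earlier proof in matrix notation would remove its coordinates, but would leave the expansion and the cancellation.

**Table 2: The two proofs**

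| Task | Proof in [13] | This proof |
|---|---|---|
| Second moment of the step | Expanded into a mean part and a noise part | Not expanded, since (2) is applied only to centred noise |
| Square from the inner product | Kept as a negative term | Discarded at once |
| Curvature along the mean step | Cancelled against that term, using $\eta\le1/L$ and $b_0\ge1$ | Counted as one more step of drift |
| Drift | Local and averaged trajectories are both unrolled | Only the local trajectory is unrolled |
| Comparison of $v_t$ with $B_t^2$ | Made inside both the noise and the drift estimates | Made once, at the end |

## 7 Conclusion

The convergence theorem for Local AdaAlter follows from one deterministic inequality and elementary bounds on the squared steps. Treating curvature and drift as the same kind of error shortens the proof, and shows that the learning rate can be chosen without knowing $L$.

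# Appendix

## A Proofs

**Lemma 1.** *Let $F$ be $L$-smooth, and let $P$ be symmetric with eigenvalues in $[\alpha,\beta]$, where $\alpha\ge0$. For any $x,m\in\mathbb R^d$ and $y=x-Pm$,*
$$\alpha\|\nabla F(x)\|^2\le2\big(F(x)-F(y)\big)+\beta\big(L^2\|y-x\|^2+\|m-\nabla F(x)\|^2\big).$$

*Proof.* Write $g=\nabla F(x)$. By the mean value theorem, $F(x)-F(y)=a^\top Pm$, where $a$ is the gradient of $F$ at a point of the segment $[x,y]$. Thus $\|a-g\|\le L\|y-x\|$, and the claim follows from
$$\|g\|_P^2\le\|g\|_P^2+\|a+m-g\|_P^2=2a^\top Pm+\|a-g\|_P^2+\|m-g\|_P^2.\qquad\blacksquare$$

**Proof of Theorem 1.** Since $\epsilon/p=\max(\rho,\epsilon)$, the coordinates of $v_t$ lie in $[b_0^2,M^2]$. Hence the eigenvalues of $P_t$ lie in $[\eta/M,\eta/b_0]$. The steps are bounded, so all expectations below are finite. Define the mean squared step
$$e_t=\frac1n\sum_i\mathbb E\|u_{i,t}\|^2,\qquad\text{with } e_t=0\text{ for }t\le0.$$

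*One iteration.* Fix $t$, and set
$$x=\bar x_{t-1},\qquad m=\frac1n\sum_i\nabla F_i(x_{i,t-1}),\qquad y=x-P_tm .$$
Because $P_t$ is determined by the past, $x-y=\frac1n\sum_i\mathbb E_tu_{i,t}$. Jensen's inequality gives
$$\mathbb E\|y-x\|^2\le e_t.\tag{4}$$

By (1), $y-\bar x_t=\frac1n\sum_i(u_{i,t}-\mathbb E_tu_{i,t})$. Given the past, the summands are independent and centred, so $\mathbb E\|\bar x_t-y\|^2\le e_t/n$. In (2) with $w=\bar x_t$, the linear term has mean zero. Therefore
$$\mathbb EF(\bar x_t)\le\mathbb EF(y)+\frac{L}{2n}e_t.\tag{5}$$

Since the last synchronization, worker $i$ has moved by $x_{i,t-1}-\bar x_{t-t'}=-\sum_{s=t-t'+1}^{t-1}u_{i,s}$, a sum of fewer than $H$ steps. Consequently,
$$\mathbb E\|m-\nabla F(x)\|^2\le\frac{L^2}n\sum_i\mathbb E\|x_{i,t-1}-x\|^2\le\frac{L^2}n\sum_i\mathbb E\|x_{i,t-1}-\bar x_{t-t'}\|^2\le L^2H\sum_{s=t-H+1}^{t-1}e_s.\tag{6}$$
The first inequality uses Jensen's inequality and smoothness. The second holds because the mean $x$ minimizes the sum of squared distances to the points $x_{i,t-1}$. The third is Cauchy–Schwarz.

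Taking expectations in Lemma 1 and inserting (4)–(6), we obtain
$$\frac\eta M\,\mathbb E\|\nabla F(\bar x_{t-1})\|^2\le2\,\mathbb E[F(\bar x_{t-1})-F(\bar x_t)]+\frac Lne_t+\frac{\eta L^2H}{b_0}\sum_{s=t-H+1}^{t}e_s .$$

*Summation.* Each $e_s$ appears in the last sum for at most $H$ values of $t$. Summing over $t$ gives
$$\frac\eta M\sum_{t=1}^T\mathbb E\|\nabla F(\bar x_{t-1})\|^2\le2\,\mathbb E[F(x_0)-F(\bar x_T)]+\left[\frac Ln+\frac{\eta L^2H^2}{b_0}\right]\sum_{t=1}^Te_t.\tag{7}$$

Finally, $p\le1$ and $p\rho\le\epsilon$ imply $v_t\ge p^2(B^2_{t-t'}+t'\rho^2\mathbf 1)\ge p^2B_t^2$ in every coordinate. Using $1-1/r\le\log r$ and telescoping,
$$\sum_{t=1}^Te_t=\eta^2\,\mathbb E\sum_{j=1}^d\sum_{t=1}^T\frac{(B_t^2-B_{t-1}^2)_j}{(v_t)_j}\le\frac{\eta^2}{p^2}\,\mathbb E\sum_{j=1}^d\sum_{t=1}^T\log\frac{(B_t^2)_j}{(B_{t-1}^2)_j}\le\frac{\eta^2d}{p^2}\log\left(1+\frac{T\rho^2}{b_0^2}\right).$$
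Substituting this into (7) and multiplying by $M/(\eta T)$ proves (3). The $\mathcal O$ form follows from $M=\mathcal O(\sqrt T)$ and $F(\bar x_T)\ge\inf F$. $\blacksquare$

## B The meaning of smoothness

This appendix is not used in the proof. It shows that the bound of [13] would be false if each $F_i$ were only required to satisfy (2). Thus Assumption 1 does not weaken their result.

Take $d=1$, $n=H=2$, $\eta=\epsilon=b_0=L=1$, $\rho=2$, $x_0=0$, exact gradients, and $T=2K$. Starting from $q_1=1$, define
$$r_k=(q_k+1)^{-1/2},\quad s_k=(q_k+2)^{-1/2},\quad c_k=1+\frac{r_k}{2s_k},\quad q_{k+1}=q_k+\tfrac12\left(\tfrac14+c_k^2+2\right).$$
Both $r_k\in(0,1)$ and $c_k\in(\frac32,2)$ are strictly decreasing. Let $F_1'$ and $F_2'$ vanish outside $[-3,3]$ and interpolate the following points linearly:
$$F_1':\ (-3,0),\ (-\tfrac{r_1}2,c_1),\ \dots,\ (-\tfrac{r_K}2,c_K),\ (0,\tfrac12),\ (3,0);$$
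$$F_2':\ (-3,0),\ (0,-1),\ (1,-1),\ (3,0).$$
All slopes are at most $1$, so $F_1$, $F_2$ and $F$ satisfy (2). Moreover, $|F_i'|\le2$ and $F(0)-\inf F\le6$.

Suppose round $k$ starts at $0$ with accumulator $q_k$. Its two learning rates are then $r_k$ and $s_k$. Worker 1 moves to $-r_k/2$ and then to $-r_k-s_k$, while worker 2 moves to $r_k$ and then to $r_k+s_k$. The next round therefore starts at $0$ with accumulator $q_{k+1}$.

By induction, $\bar x_t=0$ for all even $t\le T$. Since $F'(0)=-\frac14$, the left-hand side of (3) is at least $\frac1{32}$ for every $K$, whereas the bound of [13] tends to zero as $K\to\infty$.
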